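# An exact formula for the stability radius of an efficient solution of a vector minimax Boolean problem in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a vector problem with a finite feasible set, in which each partial criterion is the maximum of finitely many linear forms in its own row of a parameter matrix. We obtain a formula for the stability radius of a Pareto optimal solution in an arbitrary norm on the space of matrices. For the Boolean problem defined by a set of permutations, it extends and corrects the Chebyshev norm formula of Emelichev, Krichko and Nikulin (2004). We find all sets of permutations for which their formula is always valid. If the feasible solutions and the permutations are listed explicitly, the radius can be computed to any accuracy in polynomial time for mixed Hölder norms taken row by row. This task is NP-hard for mixed norms taken column by column with unequal exponents, and for Schatten norms other than the Frobenius norm.

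**Keywords:** sensitivity analysis, stability radius, minimax criteria, Boolean programming, Pareto optimal solution, dual norm.

## 1. Introduction

The coefficients of an optimization model are usually measured or forecast, so a computed solution is useful only if it tolerates some error in them. In discrete optimization this tolerance is commonly expressed by the stability radius, the distance from the given data to the data for which the solution is no longer optimal (see, e.g., Sotskov et al., 1995; Chakravarti and Wagelmans, 1999; Friedlander, 2026).

For vector problems with linear criteria, the radius of a Pareto optimal solution is well understood (see Emelichev et al., 2002, and, for monotone norms, Emelichev and Kuzmin, 2007). Some particular non-linear criteria have also been treated, including positive parts and absolute values of linear forms (Emelichev et al., 2005; Gurevskii and Emelichev, 2007). Emelichev and Podkopaev (2010) gave a general scheme for deriving such formulas and estimates.

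Less is known about minimax criteria. Emelichev, Krichko and Nikulin (2004) stated a formula in the Chebyshev norm for criteria that are maxima over a set of permutations. Later work turned to investment problems with the criteria of Savage and Wald in Chebyshev and Hölder norms (Emelichev et al., 2010; Emelichev and Korotkov, 2011, 2012; Emelichev and Shatsov, 2013). For those problems we know only of lower and upper bounds on the radius.

In this paper we find the radius exactly, in every norm, whenever the feasible set is finite and each criterion is the maximum of finitely many linear forms in its own parameters (Theorems 3.1 and 3.2). This class contains both the permutation problem and the investment problems. The new formula differs from that of 2004 in two respects. First, the maximum over single linear forms becomes a maximum over their convex combinations. For Boolean forms and $l_p$ norms on the rows, Theorem 3.3 gives the exact worst-case loss from limiting the size of these combinations. Second, the formula accounts for ties that persist under perturbation. Because of such ties, the formula of 2004 is false in general for two or more criteria, and Theorem 3.4 determines its range of validity. Finally, for explicitly listed permutation problems, Theorem 3.5 settles in which mixed Hölder norms and Schatten norms the radius can be computed in polynomial time, assuming P ≠ NP.

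## 2. Statement of the problem

Let $N_n=\{1,\dots,n\}$, $\mathbf E^m=\{0,1\}^m$, $m\ge2$, and let $C\in\mathbf R^{n\times m}$ have rows $C_1,\dots,C_n$. Let $X$ be a finite set, $|X|>1$. For each $i\in N_n$ and $x\in X$, a finite non-empty set $A_i(x)\subset\mathbf R^m$ of column vectors is given. We minimize over $X$ the vector criterion $f(x,C)$ with components

$$f_i(x,C_i)=\max_{a\in A_i(x)}C_ia,\qquad i\in N_n. \tag{1}$$

The problem is called *Boolean* if all sets $A_i(x)$ lie in $\mathbf E^m$.

The problem of Emelichev, Krichko and Nikulin (2004) is the following Boolean problem, which we call the *permutation problem*. Here $X\subseteq\mathbf E^m$, $T$ is a non-empty set of permutations of $N_m$, and

$$A_i(x)=Tx=\{tx:\ t\in T\},$$

where $tx$ is the characteristic vector of $\{t(j):x_j=1\}$.

A solution $x$ *dominates* $x^0$ if $f_i(x,C_i)\le f_i(x^0,C_i)$ for all $i$, with at least one strict inequality. The undominated solutions are called efficient and form the Pareto set $P^n(C)$.

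Fix $x^0\in P^n(C)$ and an arbitrary norm $\|\cdot\|$ on $\mathbf R^{n\times m}$. The *stability radius* of $x^0$ is

$$\rho=\rho^n(x^0,C)=\sup\{\varepsilon\ge0:\ x^0\in P^n(C+C')\ \text{whenever}\ \|C'\|<\varepsilon\}.$$

Put

$$A_i^*(x)=A_i(x^0)\setminus\operatorname{conv}A_i(x),\qquad I(x)=\{i\in N_n: A_i^*(x)\ne\emptyset\},\qquad Q=\{x\in X: I(x)\ne\emptyset\}.$$

In a Boolean problem $A_i^*(x)=A_i(x^0)\setminus A_i(x)$, since Boolean vectors are extreme points of the unit cube. As in the paper of 2004, $x^0$ is called *trivial* if $Q=\emptyset$. Theorem 3.2 of that paper asserts that, for a non-trivial solution of the permutation problem, the radius in the Chebyshev norm $\max_{i,j}|c_{ij}|$ equals

$$\varphi=\min_{x\in Q}\ \max_{i\in N_n}\ \min_{a\in Tx^0\setminus Tx}\ \max_{b\in Tx}\ \frac{C_i(b-a)}{\|b-a\|_1}. \tag{2}$$

We write $\langle C,Y\rangle=\sum_{i,j}c_{ij}y_{ij}$ and $[z]^+=\max\{z,0\}$, and we set $0/0=0$. The dual norm is marked by an asterisk, and $p'$ is defined by $1/p+1/p'=1$. The vectors $e_j$ are the unit vectors, $\mathbf 1$ is the vector of ones, and $\operatorname{cone}G$ is the set of non-negative combinations of elements of $G$.

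## 3. Basic results

The first lemma is the classical minimum norm duality (see Luenberger, 1969), specialized to polyhedral cones.

**Lemma 3.1.** *Let $G$ be a finite non-empty subset of a finite-dimensional inner product space, and let $K=\{z:\langle z,g\rangle\le0\ \text{for all}\ g\in G\}$. Then, for any norm and any point $c$,*

$$\operatorname{dist}(c,K)=\max\{\langle c,y\rangle:\ y\in\operatorname{cone}G,\ \|y\|_*\le1\}.$$

*Proof.* Let $d$ be the distance. For $z\in K$ and any admissible $y$ we have $\langle c,y\rangle\le\langle c-z,y\rangle\le\|c-z\|$. So the maximum is at most $d$, and for $d=0$ the vector $y=0$ gives equality.

Let $d>0$. Separating $K$ from the open ball of radius $d$ around $c$, we get $y$ with $\|y\|_*=1$ and $\langle z,y\rangle\le\langle c,y\rangle-d$ for all $z\in K$. As $K$ is a cone, $\langle z,y\rangle\le0$ on $K$, so $y\in\operatorname{cone}G$ by the Farkas lemma. Taking $z=0$ gives $\langle c,y\rangle\ge d$. ∎

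For $a\in A_i(x^0)$ define the cone of rows

$$K_i(x,a)=\{c:\ c(b-a)\le0\ \text{for all}\ b\in A_i(x)\}.$$

Let $U(x)$ be the set of tuples $\mathbf a=(a_1,\dots,a_n)$ such that $a_i\in A_i(x^0)$ for all $i$ and $a_k\in A_k^*(x)$ for at least one $k$. Let $K(x,\mathbf a)$ be the set of matrices $B$ with $B_i\in K_i(x,a_i)$ for all $i$.

**Lemma 3.2.** *The closure of the set $\mathcal D=\{B\in\mathbf R^{n\times m}:x^0\notin P^n(B)\}$ is*

$$\bigcup_{x\in Q}\ \bigcup_{\mathbf a\in U(x)}K(x,\mathbf a).$$

*Proof.* Let $x$ dominate $x^0$ for the matrix $B$, with strict inequality in criterion $k$. Choose $a_i\in A_i(x^0)$ with $B_ia_i=f_i(x^0,B_i)$. Then $B_i\in K_i(x,a_i)$ for all $i$. Moreover, $B_kb<B_ka_k$ for all $b\in A_k(x)$, so $a_k\in A_k^*(x)$. Hence $\mathcal D$ lies in the union. The union is closed, so it contains the closure of $\mathcal D$.

Conversely, let $B\in K(x,\mathbf a)$ and $a_k\in A_k^*(x)$. By strict separation there is a row $z$ with $z(b-a_k)<0$ for all $b\in A_k(x)$. For $\varepsilon>0$, let $B^\varepsilon$ be obtained by adding $\varepsilon z$ to the $k$-th row of $B$. Then

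$$f_i(x,B_i^\varepsilon)\le B_i^\varepsilon a_i\le f_i(x^0,B_i^\varepsilon),\qquad i\in N_n,$$

and the first inequality is strict for $i=k$. Thus $B^\varepsilon\in\mathcal D$, and $B^\varepsilon\to B$ as $\varepsilon\to0$. ∎

Denote by $\mathcal Y(x,\mathbf a)$ the set of matrices $Y$ with $\|Y\|_*\le1$ whose rows satisfy

$$Y_i^T\in\operatorname{cone}\{b-a_i:\ b\in A_i(x)\},\qquad i\in N_n.$$

**Theorem 3.1.** *For problem (1) and any norm on $\mathbf R^{n\times m}$, the stability radius of $x^0$ is infinite if and only if $x^0$ is trivial. For a non-trivial solution,*

$$\rho^n(x^0,C)=\min_{x\in Q}\ \min_{\mathbf a\in U(x)}\ \max_{Y\in\mathcal Y(x,\mathbf a)}\langle C,Y\rangle. \tag{3}$$

*Proof.* By definition, $\rho$ is the distance from $C$ to $\mathcal D$, which equals the distance to the closure of $\mathcal D$. By Lemma 3.2, this closure is empty exactly when $Q=\emptyset$. Otherwise $\rho$ is the least of the distances from $C$ to the cones $K(x,\mathbf a)$.

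The cone $K(x,\mathbf a)$ has the form required in Lemma 3.1. Here $G$ consists of the matrices that have $(b-a_i)^T$ in row $i$ and zeros elsewhere, for $i\in N_n$ and $b\in A_i(x)$. That lemma gives (3). ∎

The set $U(x)$ can be exponentially large in $n$. For a wide class of norms its enumeration can be avoided. A *row norm* is a norm of the form

$$\|C\|=\nu(\mu(C_1),\dots,\mu(C_n)),$$

where $\mu$ is any norm on $\mathbf R^m$ and $\nu$ is a monotone norm on $\mathbf R^n$. Monotone means that $\nu(y)\le\nu(z)$ whenever $|y_i|\le|z_i|$ for all $i$. Put

$$d_i(x,a)=\max_{b\in\operatorname{conv}A_i(x)}\frac{[C_i(b-a)]^+}{\mu_*(b-a)}, \tag{4}$$

$$w_i(x)=\min_{a\in A_i(x^0)}d_i(x,a)\quad(i\in N_n),\qquad s_i(x)=\min_{a\in A_i^*(x)}d_i(x,a)\quad(i\in I(x)).$$

Informally, $w_i(x)$ is the cost of making $x$ at least as good as $x^0$ in criterion $i$, and $s_i(x)$ is the cost of making it strictly better. Clearly $w_i(x)\le s_i(x)$.

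**Theorem 3.2.** *For problem (1) with a row norm, the stability radius of a non-trivial solution is*

$$\rho^n(x^0,C)=\min_{x\in Q}\ \min_{k\in I(x)}\ \nu\big(w_1(x),\dots,w_{k-1}(x),\,s_k(x),\,w_{k+1}(x),\dots,w_n(x)\big). \tag{5}$$

*Proof.* The non-zero elements of $\operatorname{cone}\{b-a:b\in A_i(x)\}$ are positive multiples of vectors $b-a$ with $b\in\operatorname{conv}A_i(x)$. By Lemma 3.1, the maximum in (4) is therefore attained and equals the $\mu$-distance from $C_i$ to $K_i(x,a)$.

The cone $K(x,\mathbf a)$ constrains each row separately, and $\nu$ is monotone. Hence

$$\operatorname{dist}(C,K(x,\mathbf a))=\nu(d_1(x,a_1),\dots,d_n(x,a_n)).$$

Now fix $k\in I(x)$ and minimize over the tuples with $a_k\in A_k^*(x)$. By monotonicity again, each component can be minimized on its own. This gives $s_k(x)$ in position $k$ and $w_i(x)$ in the other positions. It remains to minimize over $k$ and $x$. ∎

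Formula (2) uses only single points $b$, whereas (4) uses convex combinations. To measure the difference, let $d_i^h(x,a)$ be the maximum in (4) taken over convex combinations of at most $h$ points of $A_i(x)$. Let $\rho_h$ be the right-hand side of (5) with $d_i^h$ in place of $d_i$, and put

$$M=\min\Big\{m,\ \max_{i,x}|A_i(x)|\Big\}.$$

In a permutation problem $M\le\min\{m,|T|\}$.

**Theorem 3.3.** *Let the problem be Boolean and $x^0$ non-trivial. Let the norm be a row norm with $\mu=\|\cdot\|_p$, $1\le p\le\infty$. Then, for $1\le h\le M$,*

$$\rho_h\le\rho\le(M/h)^{1/p}\rho_h. \tag{6}$$

*For all $n,p,\nu$ and $1\le h\le M\le m$, the upper bound is attained, with $\rho>0$, by a permutation problem with $|T|=M$.*

*Proof.* The right-hand side of (5) is monotone and positively homogeneous in the numbers $d_i(x,a)$. So it suffices to compare $d=d_i(x,a)$ with $d^h=d_i^h(x,a)$. Clearly $d^h\le d$, and we may assume $d>0$.

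Choose $y\in\operatorname{cone}\{b-a:b\in A_i(x)\}$ with $\|y\|_{p'}=1$ and $C_iy=d$. By Carathéodory's theorem for cones,

$$y=g^1+\dots+g^M,\qquad g^l=\lambda_l(b^l-a),\quad\lambda_l\ge0,\quad b^l\in A_i(x).$$

For $l\in N_M$ put $y^l=g^l+g^{l+1}+\dots+g^{l+h-1}$, with indices taken modulo $M$. Then $\sum_ly^l=hy$ and $C_iy^l\le d^h\|y^l\|_{p'}$. Therefore

$$hd\le d^h\sum_{l=1}^M\|y^l\|_{p'}.$$

Since $a$ and all $b^l$ are Boolean, the $j$-th coordinates of all $g^l$ are non-negative if $a_j=0$ and non-positive if $a_j=1$. Hence $|y_j^l|\le|y_j|$ and $\sum_l|y_j^l|=h|y_j|$. For $p'<\infty$ this gives

$$\sum_l\|y^l\|_{p'}^{p'}\le\sum_j|y_j|^{p'-1}\sum_l|y_j^l|=h.$$

By Hölder's inequality, $\sum_l\|y^l\|_{p'}\le M^{1/p}h^{1/p'}$. For $p'=\infty$ the same bound holds because $\|y^l\|_\infty\le1$. Thus $d\le(M/h)^{1/p}d^h$, which proves (6).

For attainability, let $T$ be the group generated by the cycle $(1\,2\,\dots\,M)$, and take $X=\{0,e_1\}$, $x^0=0$, $C_1=\mathbf 1^T$, and all other rows zero. Then $d_1^h(e_1,0)$ is the maximum of $1/\|b\|_{p'}$ over the probability vectors supported on at most $h$ points of $N_M$. This maximum is $h^{1/p}$. So $\rho_h=\nu(e_1)h^{1/p}$ and $\rho=\nu(e_1)M^{1/p}$. ∎

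Thus $p=\infty$ is the only Hölder exponent for which single points always suffice. In that case we get a finite formula.

**Corollary 3.1.** *For a non-trivial solution of a Boolean problem and the Chebyshev norm,*

$$\rho^n(x^0,C)=\min_{x\in Q}\ \max\Big\{\max_{i\in N_n}w_i(x),\ \min_{k\in I(x)}s_k(x)\Big\}, \tag{7}$$

*where $w_i$ and $s_i$ are computed from*

$$d_i(x,a)=\max_{b\in A_i(x)}\frac{[C_i(b-a)]^+}{\|b-a\|_1}. \tag{8}$$

*Proof.* The proof of Theorem 3.3 with $p=\infty$ and $h=1$ gives (8). Since $s_k\ge w_k$, the Chebyshev norm of the vector in (5) equals $\max\{\max_iw_i(x),s_k(x)\}$. Minimizing over $k$ gives (7). ∎

We can now say when (2) is correct.

**Theorem 3.4.** *Consider the permutation problem with the Chebyshev norm. For every non-trivial efficient solution $\rho\le\varphi$, with equality if $n=1$. For fixed $n\ge2$ and $T$, the following statements are equivalent:*

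*(i) $\rho=\varphi$ for all $X$, $C$ and all non-trivial $x^0\in P^n(C)$;*

*(ii) for all $x,y\in\mathbf E^m$, the sets $Tx$ and $Ty$ are equal or disjoint.*

*If (ii) fails, there is an instance with $|X|=2$, $\rho=0$ and $\varphi\ge1$.*

*Proof.* Let $x\in Q$; here $I(x)=N_n$. As $x$ does not dominate $x^0$, some $i$ satisfies $f_i(x,C_i)\ge f_i(x^0,C_i)$. For this $i$ the inner min-max in (2) is non-negative. So taking positive parts does not change (2), and by (8)

$$\varphi=\min_{x\in Q}\max_{i\in N_n}s_i(x).$$

Comparison with (7) gives $\rho\le\varphi$, with equality for $n=1$.

Suppose (ii) holds. For $x\in Q$ the sets $Tx^0$ and $Tx$ are different, hence disjoint. Then $w_i(x)=s_i(x)$ for all $i$, and $\rho=\varphi$.

Suppose (ii) fails. Then there are $x^0,x\in\mathbf E^m$ and vectors $b\in Tx^0\cap Tx$ and $a\in Tx^0\setminus Tx$. Take $X=\{x^0,x\}$, $C_1=(2b-\mathbf1)^T$, and all other rows zero. For Boolean $y,z$ we have

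$$(2y-\mathbf1)^Tz=\|y\|_1-\|z-y\|_1.$$

Hence $f(x,C)=f(x^0,C)=(\|b\|_1,0,\dots,0)$, and $x^0$ is efficient and non-trivial. The same identity gives $C_1(b-a')=\|b-a'\|_1$ for every $a'\in Tx^0\setminus Tx$, so $\varphi\ge1$.

Now replace the second row by $\varepsilon(2a-\mathbf1)^T$, $\varepsilon>0$. The second criterion becomes $\varepsilon\|a\|_1$ at $x^0$ and is strictly smaller at $x$, because $a\notin Tx$. The other criteria remain tied. So $x$ dominates $x^0$ for every $\varepsilon>0$, and $\rho=0$. ∎

Condition (ii) holds if $T$ is a group. For $T=\{\mathrm{id},t\}$ it holds only if $t^2=\mathrm{id}$, as one sees by comparing $Tx$ with $T(tx)$. The gap in the proof of 2004 is the step that discards the vectors common to $Tx^0$ and $Tx$. These vectors yield only a non-strict inequality, while the argument needs a strict one.

Finally, we ask whether the enumeration of tuples in (3) can be avoided in other natural norms. Fix $p,r\in[1,\infty]$, each rational or infinite. Denote the columns of $C$ by $C^j$ and put

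$$\|C\|^{\rm row}_{p,r}=\big\|(\|C_1\|_p,\dots,\|C_n\|_p)\big\|_r,\qquad\|C\|^{\rm col}_{p,r}=\big\|(\|C^1\|_r,\dots,\|C^m\|_r)\big\|_p.$$

The Schatten norm $\|C\|_{S_p}$ is the $l_p$ norm of the vector of singular values. By *computing the radius* we mean the following task. The input consists of lists of $X$ and $T$, a rational matrix $C$, a non-trivial $x^0\in P^n(C)$, and an integer $L$ in unary. The output is $\rho$ with error at most $2^{-L}$.

**Theorem 3.5.** *For the permutation problem, computing the radius is*

*(i) possible in polynomial time for every norm $\|\cdot\|^{\rm row}_{p,r}$, and so also for $\|\cdot\|^{\rm col}_{p,p}$ and $\|\cdot\|_{S_2}$;*

*(ii) NP-hard for every norm $\|\cdot\|^{\rm col}_{p,r}$ with $p\ne r$ and every norm $\|\cdot\|_{S_p}$ with $p\ne2$, even if $|X|=2$ and $T$ is the group of cyclic shifts.*

*Proof.* (i) Formula (5) involves at most $n|X||T|$ numbers

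$$d_i(x,a)=\min\{\|z\|_p:\ C_i+z\in K_i(x,a)\}.$$

Since $z=-C_i$ is feasible, we may add the constraint $\|z\|_\infty\le\|C_i\|_1+1$. The feasible set is then an explicitly given rational polytope. It contains the Chebyshev ball of radius $1/2$ around $-C_i+(a-\frac12\mathbf1)^T$. The ellipsoid method finds the minimum of $\|z\|_p$ over such a polytope with error $\delta$, in time polynomial in the input size and $\log(1/\delta)$ (Grötschel et al., 1988, Chapter 4). Errors of at most $\delta$ in the numbers $d_i$ change (5) by at most $n\delta$.

(ii) Let $X=\{0,e_1\}$ and $x^0=e_1$, let $T$ consist of the $m$ cyclic shifts, and let $C=-V$, where all $v_{ij}>0$. Then

$$f_i(x^0,C_i)=-\min_jv_{ij}<0=f_i(0,C_i),$$

so $x^0$ is efficient and non-trivial. The tuples in $U(0)$ correspond to the maps $\tau:N_n\to N_m$, and $K_i(0,e_j)=\{c:c_j\ge0\}$. By Lemma 3.2,

$$\rho=\min_\tau\ \min\{\|B\|:\ b_{i\tau(i)}\ge v_{i\tau(i)},\ i\in N_n\}.$$

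Let $B^\tau$ keep the entries $b_{i\tau(i)}$ of $B$ and have zeros elsewhere. We use the standard pinching argument. The matrix $B^\tau$ is the average of the matrices $(\xi_{\tau(i)}\xi_jb_{ij})$ over $\xi\in\{-1,1\}^m$. All norms in (ii) are invariant under sign changes of rows and columns, so $\|B^\tau\|\le\|B\|$. The columns of $B^\tau$ are orthogonal, so $\|B^\tau\|_{S_p}=\|B^\tau\|^{\rm col}_{p,2}$. Taking $r=2$ in the Schatten case, we obtain in all cases

$$\rho=\min_\tau\|V^\tau\|^{\rm col}_{p,r},\qquad p\ne r. \tag{9}$$

This is a load balancing problem with an inner and an outer norm, of the kind studied by Deng et al. (2022). We reduce to it two NP-complete problems (see Garey and Johnson, 1979). Put $\theta=p/r$.

*Case $p>r$.* In PARTITION we are given positive integers $z_1,\dots,z_n$ with sum $2H$, where $H\ge2$ is an integer. The question is whether some of them sum to $H$. Take $m=2$ and $v_{i1}=v_{i2}=z_i^{1/r}$. A map $\tau$ that splits the sum into $H+\Delta$ and $H-\Delta$, $\Delta\ge0$, has in (9) the value

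$$g(\Delta)=\big\|\big((H+\Delta)^{1/r},(H-\Delta)^{1/r}\big)\big\|_p.$$

The function $g$ is increasing. Hence $\rho=g(0)$ if a partition exists, and $\rho\ge g(1)$ otherwise.

For $p<\infty$ we have $\theta>1$, and Taylor's formula gives

$$g(1)^p-g(0)^p\ge\frac{\theta(\theta-1)}{H+1}.$$

Also $g(1)\le2H$. For $p=\infty$ we have $g(1)-g(0)\ge1/(r(H+1))$. In both cases $g(1)-g(0)\ge H^{-\gamma}$ for a constant $\gamma=\gamma(p,r)$.

Rounding the entries of $V$ upwards by at most $\delta$ changes (9) by at most $n\delta$. So rational data and an accuracy $L$ of polynomial size suffice to decide PARTITION.

*Case $p<r$.* In EXACT COVER BY 3-SETS we are given triples $F_1,\dots,F_m\subseteq N_n$. The question is whether some of them partition $N_n$. We may assume that $m\ge2$ and that the triples cover $N_n$. Put $v_{ij}=1$ if $i\in F_j$, and $v_{ij}=n+1$ otherwise.

A map with $i\in F_{\tau(i)}$ for all $i$ has value at most $n$ in (9), and any other map has value at least $n+1$. So only maps of the first kind matter. For them $n_j=|\tau^{-1}(j)|\le3$, and

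$$\rho^p=\min_\tau\sum_{j:\,n_j>0}n_j^\theta,\qquad0\le\theta<1.$$

The difference $n_j^\theta-3^{\theta-1}n_j$ is zero for $n_j=3$. For $n_j\in\{1,2\}$ it is at least a constant $\eta=\eta(\theta)>0$. Since $\sum_jn_j=n$, we get $\rho^p=3^{\theta-1}n$ if an exact cover exists, and $\rho^p\ge3^{\theta-1}n+\eta$ otherwise. As $\rho\le n$, the two cases differ in $\rho$ by at least $\eta/(pn^{p-1})$. This completes the proof of Theorem 3.5. ∎

## 4. Supplementary remarks

For linear criteria, $X\subset\mathbf R^m$ and $A_i(x)=\{x\}$. Then $w_i=s_i$, and (5) takes the familiar form (compare with Emelichev et al., 2002; Emelichev and Kuzmin, 2007)

$$\rho=\min_{x\ne x^0}\frac{\nu\big([C_1(x-x^0)]^+,\dots,[C_n(x-x^0)]^+\big)}{\mu_*(x-x^0)}.$$

Next consider the investment problem with Savage's criteria

$$f_i(x)=\max_{l\in N_g}R_{il}x,$$

where $x$ is a Boolean portfolio and the row $R_{il}$ lists the risks of type $i$ in market state $l$. Wald's maximin criteria reduce to this form by a change of sign. Put $C_i=(R_{i1},\dots,R_{ig})$, and let $A_i(x)$ consist of the vectors having $x$ in one block and zeros in the others. These sets are disjoint for different portfolios, so $w_i=s_i$.

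Measure perturbations by $l_p$ over the assets, then by $l_u$ over the states, and then by $l_r$ over the criteria. Theorem 3.2 gives

$$\rho=\min_{x\ne x^0}\|(w_1(x),\dots,w_n(x))\|_r,\qquad w_i(x)=\min_{k\in N_g}\ \max_\lambda\ \frac{\big[\sum_l\lambda_lR_{il}x-R_{ik}x^0\big]^+}{\big\|\big(\|\lambda_lx-\delta_{lk}x^0\|_{p'}\big)_{l\in N_g}\big\|_{u'}},$$

where $\lambda$ ranges over probability vectors and $\delta_{lk}$ is the Kronecker symbol. For $p=u=\infty$, formula (8) reduces this to

$$w_i(x)=\min_{k\in N_g}\max\left\{\frac{[R_{ik}(x-x^0)]^+}{\|x-x^0\|_1},\ \frac{[f_i(x)-R_{ik}x^0]^+}{\|x+x^0\|_1}\right\}.$$

Any other order of the three norms is covered by Theorem 3.1. This gives the exact value of the radius that was bounded by Emelichev et al. (2010), Emelichev and Korotkov (2012) and Emelichev and Shatsov (2013).

The proof of Lemma 3.2 also applies to other optimality principles. One requires $a_i\in A_i^*(x)$ in each criterion that must improve strictly, and omits the cones of criteria that are not compared.

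For a lexicographic optimum, the vector in (5) becomes $(w_1,\dots,w_{k-1},s_k,0,\dots,0)$. For Savage's criteria this radius was bounded by Emelichev and Korotkov (2011).

For weak (Slater) efficiency, the vector becomes $(s_1,\dots,s_n)$, and $x$ ranges over the solutions with $I(x)=N_n$. Thus the number $\varphi$ in (2) is the Chebyshev radius within which $x^0$ remains *weakly* efficient.

We close with a small example, in which (2) fails although the efficient solution is unique and has a positive radius. Let $n=2$, $m=3$, $X=\{x^0,x\}$, $x^0=e_1$, $x=e_2$, $T=\{\mathrm{id},t\}$,

$$t=\begin{bmatrix}1&2&3\\2&3&1\end{bmatrix},\qquad C=\begin{bmatrix}0&\beta&0\\2&0&4\end{bmatrix},\qquad\beta>2.$$

Then $Tx^0=\{e_1,e_2\}$ and $Tx=\{e_2,e_3\}$, so

$$f(x^0,C)=(\beta,2),\qquad f(x,C)=(\beta,4),\qquad P^2(C)=\{x^0\}.$$

In the Chebyshev norm, $w_1=0$, $s_1=\beta/2$ and $w_2=s_2=1$. Formula (7) gives $\rho=1$, while (2) gives $\varphi=\beta/2$, which can be arbitrarily large. Indeed, adding $(1+\varepsilon,0,-1-\varepsilon)$ to the second row, with $0<\varepsilon<1$, makes $x$ strictly better in the second criterion and leaves the first one tied.

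## References

Chakravarti, N. and Wagelmans, A. (1999) Calculation of stability radii for combinatorial optimization problems. *Oper. Res. Lett.* **23**, 1–7.

Deng, S., Li, J. and Rabani, Y. (2022) Generalized unrelated machine scheduling problem. arXiv:2202.06292.

Emelichev, V., Girlich, E., Nikulin, Yu. and Podkopaev, D. (2002) Stability and regularization of vector problems of integer linear programming. *Optimization* **51** (4), 645–676.

Emelichev, V. and Korotkov, V. (2011) Stability radius bounds for the lexicographic optimum of the vector Boolean problem with Savage's risk criteria (in Russian). *Diskretn. Anal. Issled. Oper.* **18** (2), 41–50.

Emelichev, V. and Korotkov, V. (2012) Stability analysis of Pareto optimal portfolio of multicriteria investment maximin problem in the Hölder metric. *Bul. Acad. Ştiinţe Repub. Mold. Mat.*, No. 3, 63–71.

Emelichev, V., Korotkov, V. and Kuzmin, K. (2010) On stability of Pareto-optimal solution of portfolio optimization problem with Savage's minimax risk criteria. *Bul. Acad. Ştiinţe Repub. Mold. Mat.*, No. 3, 35–44.

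Emelichev, V., Krichko, V. and Nikulin, Yu. (2004) The stability radius of an efficient solution in minimax Boolean programming problem. *Control and Cybernetics* **33** (1).

Emelichev, V. and Kuzmin, K. (2007) On a type of stability of a multicriteria integer linear programming problem in the case of a monotone norm. *J. Comput. Syst. Sci. Int.* **46** (5), 714–720.

Emelichev, V., Kuzmin, K. and Nikulin, Yu. (2005) Stability analysis of the Pareto optimal solutions for some vector Boolean optimization problem. *Optimization* **54** (6), 545–561.

Emelichev, V. and Podkopaev, D. (2010) Quantitative stability analysis for vector problems of 0–1 programming. *Discrete Optimization* **7**, 48–63.

Emelichev, V. and Shatsov, R. (2013) Markowitz investment Boolean problem in case of uncertainty, multicriteria and risk (in Russian). *Prikl. Diskr. Mat.*, No. 2 (20), 115–122.

Friedlander, M. P. (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

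Garey, M. and Johnson, D. (1979) *Computers and Intractability.* Freeman, San Francisco.

Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Gurevskii, E. and Emelichev, V. (2007) On stability of an efficient solution of a vector Boolean problem of maximisation of absolute values of linear functions. *Discrete Math. Appl.* **17** (3), 231–236.

Luenberger, D. (1969) *Optimization by Vector Space Methods.* Wiley, New York.

Sotskov, Yu., Leontev, V. and Gordeev, E. (1995) Some concepts of stability analysis in combinatorial optimization. *Discrete Applied Mathematics* **58**, 169–190.
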